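\documentclass[a4paper,12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumitem,float}
\usepackage[section]{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bfseries Which averages can replace the golden ratio in algorithms for equilibrium problems?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The golden ratio algorithm solves a pseudomonotone equilibrium problem with one strongly convex program per iteration, centered at a geometric average of the past iterates. We replace the geometric weights by an arbitrary probability sequence $p_1,p_2,\dots$, where $p_1$ is the weight of the newest iterate, and determine exactly which sequences work. For small step sizes, the method converges weakly on the whole class of Lipschitz-type problems if and only if the weights are aperiodic and $\sum_j(j-1)^2p_j>1$. It converges strongly on the whole class if and only if they are aperiodic and $\sum_j jp_j=\infty$, and the limit is then the solution nearest to the starting point. In particular, the original algorithm can fail to converge strongly. The weights $p_j=2/((j+1)(j+2))$, by contrast, give strong convergence without strong pseudomonotonicity for every step size allowed in the original theorem.
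\end{abstract}

\section{Introduction}
The equilibrium problem \cite{blum} is a common formulation of convex minimization, variational inequalities and Nash games. For a pseudomonotone bifunction of Lipschitz type, it can be solved by the extragradient method \cite{quoc} at the cost of two strongly convex programs per iteration. Vinh \cite{vinh} showed that one program is enough, by carrying Malitsky's golden ratio algorithm \cite{malitsky} over to bifunctions. The bifunction is evaluated at the newest iterate, while the program is centered at an average of all the iterates, with weights proportional to $\varphi^{-1},\varphi^{-2},\dots$, where $\varphi=(1+\sqrt5)/2$. Vinh proved weak convergence, and obtained strong convergence for diminishing step sizes under strong pseudomonotonicity. Linear rates and adaptive step sizes followed in \cite{hieu,hsm}.

For monotone variational inequalities it is now known that $\varphi$ may be replaced by other ratios $\nu$. Alacaoglu, B\"ohm and Malitsky \cite{abm} reached $\nu=2$. Soe, Tam and Vetrivel \cite{stv} proved, for mixed variational inequalities in finite dimensions, that the exact range is $1<\nu<3$. In all these works the weights are geometric. Some averages certainly fail. Putting all the weight on the newest iterate gives the projected gradient method, and averaging the last two iterates gives negative momentum, whose divergence under simultaneous updates is discussed in \cite{gidel}. This suggests the following question.

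\medskip
{\bf Question.} {\it Which averages of the past iterates make the one-program method converge, and can the choice of the average alone make it converge strongly?}
\medskip

We answer both parts completely. Let $p_j$ be the weight of the iterate that is $j-1$ steps older than the newest one, and call the weights aperiodic if $\gcd\{j:p_j>0\}=1$. For small step sizes (see Theorem \ref{th:class}),
\begin{align*}
\text{weak convergence always holds}&\iff \text{the weights are aperiodic and }\textstyle\sum_j(j-1)^2p_j>1,\\
\text{strong convergence always holds}&\iff \text{the weights are aperiodic and }\textstyle\sum_j jp_j=\infty.
\end{align*}
Thus the mean square age of the averaged iterates must exceed one for weak convergence, and their mean age must be infinite for strong convergence. No monotonicity or regularity of the weights is assumed, and we give an explicit range of step sizes. For geometric weights the first condition reads $\nu<3$, so the threshold of \cite{stv} is one instance of the criterion.

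Several ideas behind this work come from elsewhere. Iterating from an average of the orbit goes back to Mann \cite{mann}; see \cite{cp} for quasi-nonexpansive operators. Our step is not quasi-nonexpansive, and this is why a second moment appears. The dependence of the asymptotic behavior on the integrability of a memory kernel is a classical theme for Volterra equations with accretive operators \cite{bc,cn}. In our setting an infinite mean makes the starting point act like the anchor in Halpern's iteration \cite{halpern}. We combine proximal inequalities as in \cite{malitsky,vinh}, and test the combination on the unit circle, as in the multiplier method of control theory \cite{zf,lrp}. Finally, our example without strong convergence is of the kind found by G\"uler \cite{guler} for the proximal point algorithm, and it uses the Gaussian curve employed by Bauschke and Tung \cite{bt}.

Section 2 contains the tools that we need. Section 3 presents the algorithm and settles weak convergence, and Section 4 settles strong convergence. Variational inequalities are treated in Section 5, and particular weights in Section 6.

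\section{Preliminaries}
Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point of
\[
\Sol(C,f):=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.
\]
Given $x^0,y^1\in C$, Algorithm 3.1 of \cite{vinh} computes
\begin{equation}\label{gra}
x^k=\frac{(\varphi-1)y^k+x^{k-1}}{\varphi},\qquad
y^{k+1}=\argmin_{y\in C}\Big\{\lambda f(y^k,y)+\frac12\|y-x^k\|^2\Big\}.
\end{equation}
We write $\rightharpoonup$ for weak convergence, $P_S$ for the metric projection onto a closed convex set $S$, and $a^+=\max\{a,0\}$. Recall that $\ip{x-P_Sx}{y-P_Sx}\le0$ for all $y\in S$.

\begin{lemma}[{\cite[Chapter 12]{book}}]\label{lem:prox}
Let $h:C\to\mathbb R$ be convex and lower semicontinuous, and let $x\in H$. Then $h+\frac12\|\cdot-x\|^2$ has a unique minimizer $u$ on $C$, and
\[
\ip{u-x}{u-y}\le h(y)-h(u)\quad\forall y\in C.
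\]
The map $x\mapsto u$ is nonexpansive.
\end{lemma}

\begin{lemma}[Opial \cite{opial}]\label{lem:opial}
Let $\emptyset\ne S\subset H$. If $\lim_k\|y^k-z\|$ exists for every $z\in S$ and all weak cluster points of $\{y^k\}$ lie in $S$, then $\{y^k\}$ converges weakly to a point of $S$.
\end{lemma}

By \emph{weights} we mean a sequence $p=(p_j)_{j\ge1}$ of nonnegative numbers with sum one. Its tails and its mean are
\[
q_k=\sum_{j>k}p_j\quad(k\ge0),\qquad m=\sum_{j\ge1}jp_j=\sum_{k\ge0}q_k\in[1,\infty].
\]
The generating functions $p(\zeta)=\sum_jp_j\zeta^j$ and $q(\zeta)=\sum_kq_k\zeta^k$ satisfy
\begin{equation}\label{gen}
(1-\zeta)q(\zeta)=1-p(\zeta)\ne0\qquad(|\zeta|<1).
\end{equation}
The \emph{renewal sequence} is given by $u_0=1$ and $u_n=\sum_{j=1}^np_ju_{n-j}$. It takes values in $[0,1]$ and has generating function $1/(1-p(\zeta))$. Hence, by \eqref{gen},
\begin{equation}\label{ren}
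\sum_{i=0}^nq_iu_{n-i}=1\qquad(n\ge0).
\end{equation}

\begin{lemma}[Erd\H os, Feller and Pollard \cite{efp}]\label{lem:efp}
If $\gcd\{j:p_j>0\}=1$ and $m=\infty$, then $u_n\to0$.
\end{lemma}

We shall use two operations on bounded sequences indexed by $\mathbb Z$. For $\theta\in(0,1)$, put $\omega_i=\frac{1-\theta}{1+\theta}\theta^{|i|}$ and
\[
(Da)_k=a_k-\sum_{j\ge1}p_ja_{k-j},\qquad (Ma)_n=\sum_{k\in\mathbb Z}\omega_{k-n}a_k.
\]
Both are convolutions with summable kernels, so $DM=MD$. Since $\omega_i>0$ and $\sum_i\omega_i=1$, the operator $M$ preserves inequalities, limits at $\pm\infty$, and the sum of a nonnegative sequence. If $a\ge0$, then
\begin{equation}\label{shift}
\omega_0a_n\le(Ma)_n,\qquad \sum_k\omega_{k-n}a_{k-i}\le\theta^{-i}(Ma)_n\quad(i\ge0).
\end{equation}
For a sequence $\{w^k\}$ in $H$, expanding the squares gives
\begin{equation}\label{chain}
2\ip{(Dw)_k}{w^k}=(D\|w\|^2)_k+\sum_{j\ge1}p_j\|w^k-w^{k-j}\|^2 .
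\end{equation}
Finally, if $m<\infty$, then $p_j=q_{j-1}-q_j$ gives
\begin{equation}\label{tele}
(Da)_k=\sum_{i\ge0}q_ia_{k-i}-\sum_{i\ge0}q_ia_{k-1-i}.
\end{equation}
The definition of $D$ and the identities \eqref{chain} and \eqref{tele} only require boundedness as $k\to-\infty$.

\section{The algorithm with arbitrary weights}
\subsection{The algorithm}
We work under the following conditions.
\begin{enumerate}[leftmargin=3em]
\item[(A1)] $f(x,x)=0$ for all $x\in C$;
\item[(A2)] $f$ is pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(A3)] if $z^k\in C$, $z^k\rightharpoonup z$ and $\liminf_kf(z^k,y)\ge0$ for all $y\in C$, then $z\in\Sol(C,f)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;
\item[(A5)] there are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
\[
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2;
\]
\item[(A6)] $\Sol(C,f)\neq\emptyset$.
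\end{enumerate}
These follow from the hypotheses of \cite[Theorem 3.1]{vinh}. We do not need the subdifferentiability, the constraint qualification or the condition (A7) assumed there.

\begin{remark}\label{rem:minty}
The usual Minty argument shows that, under (A1), (A2), (A4) and (A5),
\[
\Sol(C,f)=\{z\in C:f(y,z)\le0\ \ \forall y\in C\}.
\]
Indeed, one inclusion is (A2). For the other, let $z$ belong to the right-hand side and let $y_s=z+s(y-z)$, where $y\in C$ and $0<s\le1$. By convexity and by (A5) for the triple $(z,y_s,z)$, we have $sf(z,y)\ge f(z,y_s)\ge-(c_1+c_2)s^2\|y-z\|^2$. Dividing by $s$ and letting $s\to0$ gives $f(z,y)\ge0$. Consequently $\Sol(C,f)$ is closed and convex. Moreover, (A3) is automatic when $f$ is monotone, that is, when $f(x,y)+f(y,x)\le0$. In that case $f(y,z)\le\liminf_kf(y,z^k)\le0$ for all $y\in C$.
\end{remark}

\begin{algorithm}[H]
\caption{(One-program algorithm with weights $p$)}\label{alg}
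{\bf Initialization:} Choose weights $p$, step sizes $\lambda_k>0$ and points $x^0,y^1\in C$.

\smallskip
{\bf Iterative Step:} For $k\ge1$, compute
\begin{align*}
x^k&=p_1y^k+p_2y^{k-1}+\dots+p_ky^1+q_kx^0,\\
y^{k+1}&=\argmin_{y\in C}\Big\{\lambda_kf(y^k,y)+\frac12\|y-x^k\|^2\Big\}.
\end{align*}
\end{algorithm}

We always set $y^k=x^0$ for $k\le0$, so that $x^k=\sum_{j\ge1}p_jy^{k+1-j}$. The choice $p_j=(\varphi-1)\varphi^{-j}$, $\lambda_k=\lambda$ gives exactly \eqref{gra}. The conditions on the weights are
\begin{enumerate}[leftmargin=3em]
\item[(P1)] $\gcd\{j:p_j>0\}=1$;
\item[(P2)] $\sum_j(j-1)^2p_j>1$, where the sum may be infinite.
\end{enumerate}
To describe the step sizes, define for complex $\zeta$ with $|\zeta|=1$
\[
\Phi(\zeta)=-1+\sum_{j\ge1}p_j|1-\zeta-\zeta^2-\dots-\zeta^j|^2,\qquad
\Psi(\zeta)=\sum_{j\ge1}p_j|1-\zeta^j|^2,
\]
where $\Phi(1)=+\infty$ is allowed. Let $\Phi_J$ and $\Psi_J$ be the same expressions with the sums restricted to $j\le J$. Put
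\[
\kappa(p)=\sup_{0<t\le1}\ \inf_{|\zeta|=1}\big\{t\Phi(\zeta)+(1-t)\Psi(\zeta)\big\}.
\]
We require that
\begin{equation}\label{steps}
2(c_1+c_2)\limsup_{k\to\infty}\lambda_k<\kappa(p),\qquad \lim_{k\to\infty}\frac{\lambda_{k+1}}{\lambda_k}=1 .
\end{equation}

\subsection{Convergence analysis}
We first check that \eqref{steps} can be satisfied.

\begin{lemma}\label{lem:kappa}
If {\rm(P1)} and {\rm(P2)} hold, then $\kappa(p)>0$.
\end{lemma}
\begin{proof}
Choose $J$ with $\gcd\{j\le J:p_j>0\}=1$ and $\Phi_J(1)=\sum_{j\le J}(j-1)^2p_j-1>0$. Then $\Phi_J>0$ on an open arc $U$ containing $1$. The function $\Psi_J$ vanishes only at $\zeta=1$, so $\Psi_J\ge\eta$ outside $U$ for some $\eta>0$. Take $t\in(0,1)$ with $(1-t)\eta>t$. Since $\Phi_J\ge-1$, the continuous function $t\Phi_J+(1-t)\Psi_J$ is positive on the whole circle. Its minimum is a lower bound for $\kappa(p)$.
\end{proof}

The next lemma takes the place of the Lyapunov inequality for \eqref{gra}. It concerns arbitrary bounded sequences and does not involve $f$.

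\begin{lemma}\label{lem:key}
Let $\alpha_1,\alpha_2\ge0$ satisfy $\alpha_1+\alpha_2<\kappa(p)$. There exist $t\in(0,1]$, $\theta\in(0,1)$ and $\eps>0$ with the following property. For a bounded sequence $\{w^k\}_{k\in\mathbb Z}$ in $H$, put $d^k=w^k-w^{k-1}$, $r^k=(Dw)_k$ and
\begin{align*}
b_k&=t\|w^k\|^2+(1-t)\|d^k\|^2,\qquad E_k=\|d^k\|^2+\|r^k\|^2,\\
R_k(d)&=2\ip{r^{k-1}}{d}+\alpha_1\|d^{k-1}\|^2+\alpha_2\|d\|^2+\eps\|r^{k-1}\|\|d\|\qquad(d\in H),\\
G_k&=2\ip{r^k}{tw^k+(1-t)d^k}-R_k(d^k).
\end{align*}
Then, at every index,
\begin{equation}\label{key}
DMb\le M(G-\eps E).
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha=\alpha_1+\alpha_2$. Choose $t\in(0,1]$ and $\eta>0$ such that $t\Phi+(1-t)\Psi>\alpha+4\eta$ on the circle. The open sets $\{t\Phi_J+(1-t)\Psi_J>\alpha+4\eta\}$ increase with $J$ and cover the circle. By compactness we can fix $J$ such that
\begin{equation}\label{J}
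t\Phi_J+(1-t)\Psi_J>\alpha+4\eta\ \text{ on the circle},\qquad 2q_J\le\eta .
\end{equation}
Applying \eqref{chain} to $w$ and to $d$, and noting that $(Dd)_k=r^k-r^{k-1}$, we get
\begin{equation}\label{ident}
2\ip{r^k}{tw^k+(1-t)d^k}-2\ip{r^{k-1}}{d^k}=(Db)_k+\sum_{j\ge1}p_jQ_{j,k},
\end{equation}
where
\[
Q_{j,k}=t\|w^k-w^{k-j}\|^2-2t\ip{w^{k-1}-w^{k-1-j}}{d^k}+(1-t)\|d^k-d^{k-j}\|^2 .
\]
Since $w^k-w^{k-j}=d^k+\dots+d^{k-j+1}$, we can write
\[
\sum_{j\le J}p_jQ_{j,k}=\sum_{i,l=0}^J\beta_{il}\ip{d^{k-i}}{d^{k-l}}
\]
with a real symmetric matrix $(\beta_{il})$ that depends only on $p$, $t$ and $J$. If we substitute the complex number $\zeta^i$ for $d^{k-i}$ and put $\sigma=\zeta+\dots+\zeta^j$, then $Q_{j,k}$ becomes $t(|\sigma|^2-2\re\sigma)+(1-t)|1-\zeta^j|^2$. As $|\sigma|^2-2\re\sigma=|1-\sigma|^2-1$, it follows that
\begin{equation}\label{symbol}
\sum_{i,l}\beta_{il}\zeta^{i-l}=t\Phi_J(\zeta)+(1-t)\Psi_J(\zeta)+tq_J>\alpha+4\eta .
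\end{equation}
Now choose $\theta\in[2/3,1)$ so that $(\theta^{-J}-1)\sum_{i,l}|\beta_{il}|\le\eta$ and $\alpha/\theta\le\alpha+\eta$.

Fix $n\in\mathbb Z$, abbreviate $[a_k]=\sum_k\omega_{k-n}a_k$, and put
\[
\Delta=\big[\|d^k\|^2\big],\qquad T=\Big[\sum_{j>J}p_j\|w^k-w^{k-j}\|^2\Big].
\]
The sequence $v^k=\omega_{k-n}^{1/2}d^k$ satisfies $\sum_k\|v^k\|^2=\Delta<\infty$. Parseval's identity and \eqref{symbol} give
\[
\sum_k\sum_{i,l}\beta_{il}\ip{v^{k-i}}{v^{k-l}}\ge(\alpha+4\eta)\Delta .
\]
The number $\omega_{k-n}\ip{d^{k-i}}{d^{k-l}}$ equals $\ip{v^{k-i}}{v^{k-l}}$ times a factor between $\theta^J$ and $\theta^{-J}$, and $\sum_k|\ip{v^{k-i}}{v^{k-l}}|\le\Delta$. By the choice of $\theta$,
\begin{equation}\label{head}
\Big[\sum_{j\le J}p_jQ_{j,k}\Big]\ge(\alpha+3\eta)\Delta .
\end{equation}
For $j>J$ we use the bound $Q_{j,k}\ge t\|w^k-w^{k-j}\|^2-\frac t2\|w^{k-1}-w^{k-1-j}\|^2-2\|d^k\|^2$. With \eqref{shift} and \eqref{J}, it yields
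\begin{equation}\label{tail}
\Big[\sum_{j>J}p_jQ_{j,k}\Big]\ge t\Big(1-\frac1{2\theta}\Big)T-2q_J\Delta\ge\frac t4T-\eta\Delta .
\end{equation}
Also $[\alpha_1\|d^{k-1}\|^2+\alpha_2\|d^k\|^2]\le(\alpha+\eta)\Delta$ by \eqref{shift}. Combining this with \eqref{ident}, \eqref{head} and \eqref{tail}, we arrive at
\[
[G_k-\eps E_k]\ge[(Db)_k]+\eta\Delta+\frac t4T-\eps\big[\|r^{k-1}\|\|d^k\|+E_k\big].
\]
By Jensen's inequality, $\|r^k\|^2\le\sum_jp_j\|w^k-w^{k-j}\|^2$, whence $[\|r^k\|^2]\le J^2\theta^{-J}\Delta+T$. So the last bracket in the display is at most $K(\Delta+T)$, where $K$ depends only on $J$ and $\theta$. The choice $\eps=\min\{\eta,t/4\}/K$ proves \eqref{key}.
\end{proof}

We return to Algorithm \ref{alg} and assume (A1)--(A6) and \eqref{steps}. Fix $\bar\lambda>\limsup_k\lambda_k$ with $2(c_1+c_2)\bar\lambda<\kappa(p)$. Put $\alpha_i=2c_i\bar\lambda$, and take $t,\theta,\eps$ from Lemma \ref{lem:key}. Choose $k_0\ge3$ such that
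\[
\lambda_{k-1}\le\bar\lambda,\qquad 2\,|\lambda_{k-1}/\lambda_{k-2}-1|\le\eps\qquad\forall k\ge k_0 .
\]
Given $z\in\Sol(C,f)$, we use the notation of Lemma \ref{lem:key} for $w^k=y^k-z$. It makes sense because $w^k$ is constant for $k\le0$. Thus $d^k=y^k-y^{k-1}$ and $r^k=y^k-x^{k-1}$ for $k\ge1$, while $d^k$, $r^k$ and $G_k$ vanish for $k\le0$.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[\rm(1)] For all $k\ge k_0$ and $y\in C$,
\begin{equation}\label{three}
-2\lambda_{k-1}f(y^{k-1},y)\le R_k(y-y^{k-1}).
\end{equation}
Moreover, $2\ip{r^k}{w^k}\le R_k(d^k)$ and $G_k\le0$ for $k\ge k_0$.
\item[\rm(2)] If $y^k\rightharpoonup\bar x$, $d^k\to0$ and $r^k/\lambda_{k-1}\to0$ along a subsequence, then $\bar x\in\Sol(C,f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\ge2$ and $y\in C$, Lemma \ref{lem:prox} and (A5) give
\begin{align}
\ip{r^k}{y^k-y}&\le\lambda_{k-1}\big(f(y^{k-1},y)-f(y^{k-1},y^k)\big)\label{p1}\\
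&\le\lambda_{k-1}\big(f(y^k,y)+c_1\|d^k\|^2+c_2\|y-y^k\|^2\big).\label{p2}
\end{align}

(1) Write \eqref{p2} at the index $k-1$ and multiply it by $2\lambda_{k-1}/\lambda_{k-2}$. By the choice of $k_0$, this gives \eqref{three}. Next take $y=z$ and $y=y^{k-1}$ in \eqref{p1}. Since $f(y^{k-1},z)\le0$ by (A2), both $2\ip{r^k}{w^k}$ and $2\ip{r^k}{d^k}$ are at most $-2\lambda_{k-1}f(y^{k-1},y^k)$. By \eqref{three}, both are at most $R_k(d^k)$, and so $G_k\le0$.

(2) Replace $y$ in \eqref{p2} by $y^k+s(y-y^k)$, where $0<s\le1$. By (A1) and (A4),
\[
f(y^k,y)\ge\frac{\ip{r^k}{y^k-y}}{\lambda_{k-1}}-\frac{c_1}s\|d^k\|^2-c_2s\|y-y^k\|^2 .
\]
The subsequence is bounded. Taking the lower limit along it and then letting $s\to0$, we get $\liminf f(y^k,y)\ge0$. Now (A3) applies.
\end{proof}

Lemma \ref{lem:key} cannot yet be applied to the iterates, because $M$ also averages over future indices and the iterates are not known to be bounded. We get around this by freezing the bifunction after finitely many steps.

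\begin{lemma}\label{lem:bound}
Under {\rm(A1)--(A6)} and \eqref{steps}, the sequence $\{y^k\}$ is bounded, and there is a constant $K$ such that
\begin{equation}\label{res}
\sum_{k=1}^N\big(\|y^k-y^{k-1}\|^2+\|y^k-x^{k-1}\|^2\big)\le K\sum_{i=0}^{N-1}q_i\qquad\forall N\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
{\bf Step 1: A bounded continuation.} Fix $N\ge k_0$ and put $h=\lambda_Nf(y^N,\cdot)^+$. This function is convex, lower semicontinuous and nonnegative, and $h(y^N)=h(z)=0$. Let $\tilde y^k=y^k$ for $k\le N$, and
\[
\tilde y^k=\argmin_{y\in C}\Big\{h(y)+\frac12\Big\|y-\sum_jp_j\tilde y^{k-j}\Big\|^2\Big\}\qquad(k>N).
\]
Tildes will mark the quantities associated with $\tilde w^k=\tilde y^k-z$. For $k>N$, Lemma \ref{lem:prox} gives $\ip{\tilde r^k}{\tilde w^k}\le-h(\tilde y^k)\le0$. Hence $\|\tilde w^k\|\le\sum_jp_j\|\tilde w^{k-j}\|$, and $\{\tilde w^k\}$ is bounded by induction.

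We claim that $\tilde G_k\le0$ for $k>N$. By Lemma \ref{lem:prox} and $h\ge0$, both $\ip{\tilde r^k}{\tilde w^k}$ and $\ip{\tilde r^k}{\tilde d^k}$ are at most $h(\tilde y^{k-1})-h(\tilde y^k)$. It therefore suffices to show that
\[
2\big(h(\tilde y^{k-1})-h(\tilde y^k)\big)\le\tilde R_k(\tilde d^k).
\]
For $k=N+1$, the left-hand side is at most $-2\lambda_Nf(y^N,\tilde y^{N+1})$, and \eqref{three} applies. For $k>N+1$, it is at most $2\ip{\tilde r^{k-1}}{\tilde d^k}$, by Lemma \ref{lem:prox} at the index $k-1$. This proves the claim.

\smallskip\noindent
{\bf Step 2: A bound independent of $N$.} Since $\tilde G_k=G_k$ for $k\le N$, Step 1 and Lemma \ref{lem:step} show that $\tilde G^+=G^+$. This sequence vanishes outside $1\le k<k_0$; let $K_0$ be its sum. Put $\tilde B=M\tilde b$ and $B_n^*=\sup_{i\le n}\tilde B_i$. Lemma \ref{lem:key} gives $D\tilde B\le MG^+$, and hence
\[
B_n^*\le B_{n-1}^*+(MG^+)_n .
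\]
We have $B_n^*\to t\|x^0-z\|^2$ as $n\to-\infty$, and $\sum_n(MG^+)_n=K_0$. By \eqref{shift},
\[
\omega_0t\|y^N-z\|^2\le\tilde B_N\le t\|x^0-z\|^2+K_0 .
\]
Thus $\{y^k\}$ is bounded.

\smallskip\noindent
{\bf Step 3: Proof of \eqref{res}.} Lemma \ref{lem:key} now applies to $\{w^k\}$ itself. With $B=Mb$, it gives $(DB)_n+\eps\omega_0E_n\le(MG^+)_n$. Since $B$ is bounded and nonnegative,
\[
\sum_{n=1}^N(DB)_n\ge-\sup_nB_n\sum_jp_j\min\{j,N\}=-\sup_nB_n\sum_{i=0}^{N-1}q_i .
\]
Summing over $1\le n\le N$ and using $q_0=1$, we obtain \eqref{res}.
\end{proof}

We can now treat weights of finite mean. The remaining case is covered by Theorem \ref{th:strong}.

\begin{theorem}\label{th:weak}
Assume {\rm(A1)--(A6)}, {\rm(P1)}, {\rm(P2)} and $m<\infty$. If the step sizes satisfy \eqref{steps} and $\inf_k\lambda_k>0$, then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm \ref{alg} converge weakly to the same point of $\Sol(C,f)$.
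\end{theorem}
\begin{proof}
By \eqref{res}, $\sum_k(\|d^k\|^2+\|r^k\|^2)<\infty$. Lemma \ref{lem:step}(2) shows that every weak cluster point of $\{y^k\}$ is a solution.

Let $z\in\Sol(C,f)$, $a_k=\|y^k-z\|^2$ and $S_k=\sum_{i\ge0}q_ia_{k-i}$. By \eqref{tele}, \eqref{chain} and Lemma \ref{lem:step}(1),
\[
S_k-S_{k-1}\le2\ip{r^k}{w^k}\le R_k(d^k)\qquad(k\ge k_0).
\]
The right-hand side is absolutely summable and $S_k\ge0$, so $\{S_k\}$ converges. Since $\{y^k\}$ is bounded and $d^k\to0$, we have $a_{k-i}-a_k\to0$ for each $i$. Dominated convergence gives $S_k-ma_k\to0$, and therefore $\{a_k\}$ converges. By Lemma \ref{lem:opial}, $\{y^k\}$ converges weakly to a solution. The sequence $x^k=y^{k+1}-r^{k+1}$ has the same weak limit.
\end{proof}

\subsection{Necessity of the conditions on the weights}
If (P1) or (P2) fails, no constant step size is safe, even for linear problems in the plane.

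\begin{theorem}\label{th:div}
Suppose that {\rm(P1)} or {\rm(P2)} fails, and let $\lambda,L>0$. There is a strongly monotone linear operator $A$ on $C=\mathbb R^2$ with $\|A\|\le L$ such that, for $f(x,y)=\ip{Ax}{y-x}$, $\lambda_k=\lambda$ and any $x^0=y^1\ne0$, both sequences of Algorithm \ref{alg} are unbounded. This bifunction satisfies {\rm(A1)--(A6)} with $c_1=c_2=L/2$.
\end{theorem}
\begin{proof}
The function $\mu(\zeta)=(p(\zeta)-1)/\zeta$ is continuous on $0<|\zeta|\le1$. We claim that there is $\zeta_0$ with
\begin{equation}\label{zeta}
0<|\zeta_0|<1,\qquad \re\mu(\zeta_0)>0,\qquad|\mu(\zeta_0)|<\min\{1,\lambda L\}.
\end{equation}

Suppose first that $n=\gcd\{j:p_j>0\}\ge2$. There is an $n$th root of unity $\xi$ with $\re\xi<0$. For $0<\rho<1$, the number $\mu(\rho\xi)=-\bar\xi\,(1-p(\rho))/\rho$ has positive real part, and it tends to $0$ as $\rho\to1$. This gives \eqref{zeta}.

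Suppose next that (P1) holds and (P2) fails, and let $0<s<\pi$. For integers $n\ge0$ we have $1-\cos ns\le n^2(1-\cos s)$, with strict inequality when $n\ge2$. Hence
\begin{align*}
\re\mu(e^{\mathrm is})&=(1-\cos s)-\sum_jp_j\big(1-\cos((j-1)s)\big)\\
&\ge(1-\cos s)\Big(1-\sum_j(j-1)^2p_j\Big)\ge0 .
\end{align*}
Equality throughout would force $p_2=1$, which (P1) excludes. So $\re\mu(e^{\mathrm is})>0$. Since $\mu(1)=0$, we obtain \eqref{zeta} with $\zeta_0=\rho e^{\mathrm is}$, by taking $s$ small and then $\rho<1$ close to $1$.

Identify $\mathbb R^2$ with $\mathbb C$, write $\mu=\mu(\zeta_0)$, and let $Ax=\mu x/\lambda$. Then $A$ is strongly monotone and $\|A\|\le L$. Condition (A5) follows from
\begin{equation}\label{viA5}
f(x,z)-f(x,y)-f(y,z)=\ip{Ax-Ay}{z-y}\le\frac L2\|x-y\|^2+\frac L2\|y-z\|^2,
\end{equation}
and the other conditions are immediate. The algorithm reads $y^{k+1}=x^k-\mu y^k$. If $\{y^k\}$ were bounded, the series $Y(\zeta)=\sum_{k\ge1}y^k\zeta^k$ would converge for $|\zeta|<1$ and satisfy
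\[
\big(1-p(\zeta)+\mu\zeta\big)Y(\zeta)=x^0\zeta q(\zeta).
\]
At $\zeta_0$ the left-hand side vanishes, while the right-hand side does not, by \eqref{gen}. Hence $\{y^k\}$ is unbounded. Since $|\mu|<1$, the recursion shows that $\{x^k\}$ is unbounded as well.
\end{proof}

\section{Strong convergence}
\subsection{Weights of infinite mean}
If $m=\infty$, then (P2) holds automatically. The next theorem covers every constant step size with $2\lambda(c_1+c_2)<\kappa(p)$. It also covers slowly diminishing step sizes, for which $c_1$ and $c_2$ need not be known.

\begin{theorem}\label{th:strong}
Assume {\rm(A1)--(A6)}, {\rm(P1)} and $m=\infty$. If the step sizes satisfy \eqref{steps} and $q_k/\lambda_k^2\to0$, then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm \ref{alg} converge strongly to $P_{\Sol(C,f)}x^0$.
\end{theorem}
\begin{proof}
The point $z=P_{\Sol(C,f)}x^0$ exists by Remark \ref{rem:minty}. Put $v=x^0-z$ and $q_{-1}=1$. All $q_k$ are positive because $m=\infty$, and $\{y^k\}$ is bounded by Lemma \ref{lem:bound}.

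\smallskip\noindent
{\bf Step 1: The starting point as a forcing term.} Let $\hat w^k=y^k-z$ for $k\ge1$ and $\hat w^k=0$ for $k\le0$. Hats will mark the associated quantities of Lemma \ref{lem:key}. Then $\hat b_k$, $\hat E_k$ and $\hat G_k$ vanish for $k\le0$, and
\[
\hat r^k=r^k+q_{k-1}v\quad(k\ge1),\qquad\hat d^k=d^k\quad(k\ge2).
\]
Substituting these relations into $\hat G_k$, and using $G_k\le0$ and $q_{k-1}\le q_{k-2}$, we find that
\begin{equation}\label{force}
\hat G_k\le q_{k-2}\Big(2\ip{v}{y^k-z}^++(4+\eps)\|v\|\|d^k\|\Big)\qquad\forall k\ge k_0 .
\end{equation}

\noindent
{\bf Step 2: We show that $\gamma_k:=(\hat G_k-\eps\hat E_k)^+/q_{k-2}$ tends to zero.} Otherwise there are $\gamma>0$ and a subsequence along which $\gamma_k\ge\gamma$ and $y^k\rightharpoonup\bar x$. Along this subsequence, \eqref{force} gives $\eps\hat E_k\le\hat G_k=O(q_{k-2})$. Hence $d^k\to0$ and
\[
\|r^k\|\le\|\hat r^k\|+q_{k-1}\|v\|=O\big(q_{k-2}^{1/2}\big)=o(\lambda_{k-1}).
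\]
By Lemma \ref{lem:step}(2), $\bar x\in\Sol(C,f)$, and therefore $\ip v{\bar x-z}\le0$. So the expression in parentheses in \eqref{force} tends to zero along the subsequence. This contradicts $\gamma_k\ge\gamma$.

\smallskip\noindent
{\bf Step 3: The renewal argument.} Let $\chi_k=\gamma_kq_{k-2}$ for $k\ge1$ and $\chi_k=0$ for $k\le0$, and put $\hat B=M\hat b$. Lemma \ref{lem:key} gives $D\hat B\le M\chi$. Since $\hat B_n=O(\theta^{|n|})$ as $n\to-\infty$, the series $\sum_{i\ge0}u_i\hat B_{n-i}$ converges, and the recursion for $u$ yields
\[
\hat B_n=\sum_{i\ge0}u_i(D\hat B)_{n-i}\le\sum_{i\ge0}u_i(M\chi)_{n-i}=(M\Gamma)_n .
\]
Here $\Gamma_n=\sum_{k=1}^nu_{n-k}q_{k-2}\gamma_k$ for $n\ge1$, and $\Gamma_n=0$ for $n\le0$. By \eqref{ren}, $\sum_{k=1}^nu_{n-k}q_{k-2}\le2$. Hence, for $n>N$,
\[
\Gamma_n\le\sum_{k=1}^Nu_{n-k}\gamma_k+2\sup_{k>N}\gamma_k .
\]
Let $n\to\infty$ and use Lemma \ref{lem:efp}; then let $N\to\infty$ and use Step 2. This gives $\Gamma_n\to0$, so that $\omega_0t\|y^n-z\|^2\le\hat B_n\to0$. Finally, $x^k=\sum_jp_jy^{k+1-j}\to z$ by dominated convergence.
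\end{proof}

\begin{remark}
Theorem 4.1 of \cite{vinh} assumes strong pseudomonotonicity, which forces the solution to be unique. Theorem \ref{th:strong} needs only pseudomonotonicity and (A3), and it identifies the solution that is selected. The condition $\sum_kq_k=\infty$ on the weight of $x^0$ is the counterpart of Halpern's divergence condition \cite{halpern}, and Step 2 follows the usual subsequence reasoning for anchored methods; see \cite{mainge}.
\end{remark}

\subsection{Weights of finite mean}
When $m<\infty$, strong convergence fails already for convex minimization. In particular, it fails for \eqref{gra} with any step size.

\begin{theorem}\label{th:notstrong}
Let $m<\infty$, $\lambda_k=\lambda>0$ and $C=H=\ell^2$. There is a Lipschitz continuous convex function $g\ge0$ with $g(0)=0$ such that, for $f(x,y)=(g(y)-g(x))/\lambda$ and a suitable $x^0=y^1$, neither sequence of Algorithm \ref{alg} converges strongly. This bifunction is monotone and satisfies {\rm(A1)--(A6)} for all $c_1,c_2>0$.
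\end{theorem}
\begin{proof}
We make the iterates follow a sequence of unit vectors that tends weakly to zero.

\smallskip\noindent
{\bf Step 1: The function $g$.} Let $s_0=0$ and $s_{n+1}=s_n+\frac1{20(n+1)}$. Define
\[
z^n=e^{-s_n^2}\Big(\frac{(\sqrt2\,s_n)^i}{\sqrt{i!}}\Big)_{i\ge0},\qquad v^n=z^{n+1}-z^n .
\]
Then $\ip{z^n}{z^l}=e^{-(s_n-s_l)^2}$. In particular $\|z^n\|=1$, and $z^n\rightharpoonup0$ because $s_n\to\infty$. Moreover,
\[
\sum_{n\ge0}\|v^n\|^2\le2\sum_{n\ge0}(s_{n+1}-s_n)^2<\frac1{100}.
\]
Put $\psi_n(y)=\ip{z^n-y}{v^n}^+$. Since $\ip{z^n}{v^n}\le0\le\ip{z^l}{v^n}$ for $l>n$, we have
\begin{equation}\label{psi}
\psi_n(0)=0,\qquad\psi_n(z^l)=0\quad(l\ge n),\qquad\psi_n(z^l)\le1\quad(l\ge0).
\end{equation}
Let $g=\sum_{n\ge1}\eta_n\psi_n$, where the numbers $\eta_n>0$, with $\sum_n\eta_n\le1$, will be chosen in Step 3. Then $g$ is convex, Lipschitz continuous and nonnegative, with $g(0)=0$ and $g(z^0)\le1$. The assertions about $f$ follow from Remark \ref{rem:minty} and the identity $f(x,y)+f(y,z)=f(x,z)$. We start from $x^0=y^1=z^0$.

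\smallskip\noindent
{\bf Step 2: An estimate that does not depend on $\{\eta_n\}$.} Put
\[
X^k=\frac1m\sum_{i\ge0}q_iy^{k-i},\qquad S_k(z)=\frac1m\sum_{i\ge0}q_i\|y^{k-i}-z\|^2\ \ge\ \|X^k-z\|^2 .
\]
By \eqref{tele}, \eqref{chain} and Lemma \ref{lem:prox},
\begin{equation}\label{fejer}
S_k(z)-S_{k-1}(z)\le\frac2m\big(g(z)-g(y^k)\big)\qquad\forall k\ge2,\ z\in H .
\end{equation}
Taking $z=0$ gives $\sum_{k\ge2}g(y^k)\le m/2$. By convexity,
\[
g(X^k)\le\frac1m\sum_{i\le k-2}q_ig(y^{k-i})+\frac1m\sum_{i\ge k-1}q_i .
\]
Averaging over $N<k\le2N$, we obtain
\begin{equation}\label{delta}
\min_{N<k\le2N}g(X^k)\le\delta_N:=\frac m{2N}+\frac1m\sum_{i\ge N}q_i .
\end{equation}
The numbers $\delta_N$ depend only on $p$, and they tend to zero because $m<\infty$.

\smallskip\noindent
{\bf Step 3: The choice of $\{\eta_n\}$.} Let $N_0=1$. For $n\ge1$, put $\eta_n=10^{-n-2}/N_{n-1}$, and then choose an integer $N_n\ge2N_{n-1}$ with $\delta_{N_n}\le10^{-n-2}\eta_n$. This defines $g$. Put $k(0)=1$. By \eqref{delta} and $g\ge\eta_n\psi_n$, for each $n\ge1$ there is $k(n)\in(N_n,2N_n]$ such that
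\[
\psi_n(X^{k(n)})\le10^{-n-2}.
\]
This inequality also holds for $n=0$, because $X^1=z^0$. The indices $k(n)$ increase, and
\begin{align*}
S_{k(n)}(z^{n+1})&=S_{k(n)}(z^n)+2\ip{z^n-X^{k(n)}}{v^n}+\|v^n\|^2\\
&\le S_{k(n)}(z^n)+2\cdot10^{-n-2}+\|v^n\|^2 .
\end{align*}
By \eqref{psi}, $g(z^{n+1})\le\sum_{l\ge n+2}\eta_l\le10^{-n-3}/N_{n+1}$. Summing \eqref{fejer} over the at most $2N_{n+1}$ indices $k(n)<k\le k(n+1)$ therefore gives
\[
S_{k(n+1)}(z^{n+1})\le S_{k(n)}(z^{n+1})+10^{-n-2}.
\]
Since $S_1(z^0)=0$, the last two estimates imply that
\[
\|X^{k(n)}-z^n\|^2\le S_{k(n)}(z^n)\le\frac1{30}+\frac1{100}\qquad\forall n\ge0 .
\]

If $y^k\to\bar y$ strongly, then $X^k\to\bar y$, and so $\|X^{k(n)}-z^n\|^2\to\|\bar y\|^2+1$. This is a contradiction. Since $y^{k+1}$ is the image of $x^k$ under a fixed nonexpansive map, $\{x^k\}$ cannot converge strongly either.
\end{proof}

\subsection{The classification}
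\begin{definition}
Weights $p$ are \emph{weakly} (\emph{strongly}) \emph{admissible} if there is $\delta>0$ with the following property. For all $H$, $C$ and $f$ satisfying (A1)--(A6), all $x^0,y^1\in C$ and every constant step size with $0<\lambda(c_1+c_2)<\delta$, the sequence $\{x^k\}$ of Algorithm \ref{alg} converges weakly (strongly) to a solution.
\end{definition}

\begin{theorem}\label{th:class}
\begin{enumerate}
\item[\rm(1)] The weights $p$ are weakly admissible if and only if
\[
\gcd\{j:p_j>0\}=1\quad\text{and}\quad\sum_j(j-1)^2p_j>1 .
\]
\item[\rm(2)] They are strongly admissible if and only if
\[
\gcd\{j:p_j>0\}=1\quad\text{and}\quad\sum_jjp_j=\infty .
\]
\end{enumerate}
In both cases one can take $\delta=\kappa(p)/2$. In the second case the limit is $P_{\Sol(C,f)}x^0$.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:kappa}, together with Theorem \ref{th:weak} if $m<\infty$ and Theorem \ref{th:strong} if $m=\infty$. Necessity follows from Theorems \ref{th:div} and \ref{th:notstrong}.
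\end{proof}

\begin{remark}\label{rem:memory}
If the average is computed by a linear recursion with constant coefficients and finitely many stored vectors, as in \eqref{gra}, then $p(\zeta)$ is rational. Being bounded in the unit disc, it has no pole at $1$, so $m=p'(1)<\infty$. No such average is strongly admissible.
\end{remark}

\section{Application to variational inequalities}
Let $A:C\to H$ and $f(x,y)=\ip{Ax}{y-x}$, and write $\Sol(C,A)$ for the solution set. Algorithm \ref{alg} with a constant step size becomes
\begin{equation}\label{vi}
x^k=\sum_{j=1}^kp_jy^{k+1-j}+q_kx^0,\qquad y^{k+1}=P_C(x^k-\lambda Ay^k).
\end{equation}
Each iteration uses one projection and one value of $A$, taken at a feasible point.

\begin{corollary}
Let $A$ be pseudomonotone and $L$-Lipschitz continuous, with $\Sol(C,A)\ne\emptyset$. Assume either that $A$ is monotone, or that $x\mapsto\ip{Ax}{y-x}$ is weakly upper semicontinuous on $C$ for every $y\in C$. If {\rm(P1)} and {\rm(P2)} hold and $0<\lambda<\kappa(p)/(2L)$, then both sequences in \eqref{vi} converge weakly to the same solution. If in addition $m=\infty$, they converge strongly to $P_{\Sol(C,A)}x^0$.
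\end{corollary}
\begin{proof}
Condition (A5) holds with $c_1=c_2=L/2$, as in \eqref{viA5}. Condition (A3) follows from Remark \ref{rem:minty} or from the semicontinuity. The other conditions are clear, so Theorems \ref{th:weak} and \ref{th:strong} apply.
\end{proof}

The examples in Theorem \ref{th:div} are monotone variational inequalities. Hence (P1) and (P2) remain necessary in this smaller class.

\section{Examples}
Let $F_j=|1+\zeta+\dots+\zeta^{j-1}|^2$ for $|\zeta|=1$. The parallelogram law gives $|1-\zeta-\dots-\zeta^j|^2=2+2F_j-F_{j+1}$. For $\zeta\ne1$ the sequence $\{F_j\}$ is bounded, and we obtain
\begin{equation}\label{Phi}
\Phi(\zeta)=1+2p_1+\sum_{j\ge2}(2p_j-p_{j-1})F_j=\frac{2\re\big((1-p(\zeta))(2-\zeta)\big)}{|1-\zeta|^2}.
\end{equation}
Also $\Psi(\zeta)=2\re(1-p(\zeta))$.

\begin{example}[Geometric weights]
Let $p_j=(\nu-1)\nu^{-j}$ with $\nu>1$. Then $\sum_j(j-1)^2p_j=(\nu+1)/(\nu-1)^2$, so these weights are weakly admissible exactly when $\nu<3$. They are never strongly admissible. With $s=\re\zeta$,
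\[
\Phi=\frac{\nu(\nu+3-2\nu s)}{\nu^2+1-2\nu s},\qquad\Psi=\frac{2\nu(\nu+1)(1-s)}{\nu^2+1-2\nu s},
\]
and hence $(\nu-1)^2\Phi+\nu(2-\nu)\Psi=\nu(3-\nu)$. Taking $t=\min\{1,(\nu-1)^2\}$ gives
\[
\kappa(p)\ge\frac{\nu(3-\nu)}{\max\{1,(\nu-1)^2\}} .
\]
The resulting range of step sizes contains that of \cite[Theorem 3.1]{vinh} and, for variational inequalities, that of \cite[Theorem 2.3]{stv}. So the general argument loses nothing against these results.
\end{example}

\begin{example}[Short windows]
No average of $y^k$ and $y^{k-1}$ alone is weakly admissible. The center $x^k=(1-a)y^k+ay^{k-2}$ is weakly admissible if and only if $1/4<a<1$. The arithmetic mean of the last $n$ iterates is weakly admissible if and only if $n\ge3$. For $n=3$ one finds $\Phi=2-\frac23\re(\zeta^2+\zeta^3)\ge\frac23$. Thus the center
\[
x^k=\tfrac13\big(y^k+y^{k-1}+y^{k-2}\big)
\]
gives weak convergence whenever $\lambda(c_1+c_2)<1/3$.
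\end{example}

\begin{example}[Strongly admissible weights]
Take
\[
x^k=\sum_{j=1}^k\frac{2\,y^{k+1-j}}{(j+1)(j+2)}+\frac{2\,x^0}{k+2}.
\]
Here $m=\infty$, $\Phi(1)=\infty$, $p_1=1/3$, and $2p_j\ge p_{j-1}$ for $j\ge2$. By \eqref{Phi},
\[
\kappa(p)\ge\frac53>\varphi .
\]
Every step size allowed in \cite[Theorem 3.1]{vinh} satisfies $2\lambda(c_1+c_2)\le\varphi$. So, under the hypotheses of that theorem and with the same step size, this change of weights gives strong convergence to $P_{\Sol(C,f)}x^0$. Moreover, \eqref{res} yields
\[
\min_{1\le k\le N}\big(\|y^{k+1}-y^k\|^2+\|y^{k+1}-x^k\|^2\big)=O\Big(\frac{\log N}N\Big).
\]
If $c_1$ and $c_2$ are unknown, Theorem \ref{th:strong} gives the same strong limit with $\lambda_k=k^{-a}$ for any $0<a<1/2$.
\end{example}

\section{Conclusions}
We have determined all the weights that can replace the geometric ones in the golden ratio algorithm for equilibrium problems. Apart from aperiodicity, weak convergence is decided by the second moment of the age of the averaged iterates, and strong convergence by the first. The strongly admissible weights keep the cost of one strongly convex program per iteration, but by Remark \ref{rem:memory} they cannot be generated by a finite linear recursion with constant coefficients. The number $\kappa(p)$ is a sufficient bound for the step size; we have not determined the largest possible step size for general weights.

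\end{document}
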